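# A Short Analysis of Distributed Delayed Proximal Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence guarantee of Li, Andersen and Smola for delayed block proximal gradient methods, in a corrected form. The setting is theirs: a nonconvex loss with block Lipschitz gradients, a convex separable penalty, bounded delays, variable scaling matrices, and the same bound on the learning rate. If the objective is bounded below, the steps are square summable. If each block is updated at bounded intervals with scaled learning rates bounded away from zero, every limit point is stationary. Both facts follow from one estimate along the path of the iterates. Counterexamples show that the original statement, read literally, is false.

## 1 Introduction

When a model is trained on many machines, gradients are often out of date by the time they are used. Li, Andersen and Smola [5] proposed D2P, a method which tolerates such delays, for problems of the form

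$$\text{minimize } F(x) := f(x)+h(x) \text{ for } x\in\mathcal X. \tag{1}$$

The loss $f$ is smooth and may be nonconvex. The penalty $h$ is convex and block separable and may be nonsmooth. Their Theorem 2 asserts convergence to a stationary point whenever the learning rate is at most $M_t/((1+\tau)L+\epsilon)$. Here $\tau$ bounds the delays, $L$ is a block Lipschitz constant, and $M_t$ bounds the scaling matrix from below.

Proofs of such results usually handle three errors separately: the curvature of $f$ along the current step, the staleness of the gradient, and the drift of the gradient while a block is idle. We treat them as one error, namely the change of the gradient along the path that the algorithm has travelled. By the mean value theorem, the exact change of $f$ is given by a gradient inside the current step. Seen from that point, the current step is just one more step of delay, which explains the factor $1+\tau$. The proof then needs no descent lemma, no Lyapunov function and no auxiliary result on sequences.

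The statement in [5] needs two corrections. It allows a block to be neglected, or the learning rates to be summable, and the iterates may then stall at a nonstationary point. Moreover, even with a regular schedule, bounded iterates need not converge to a single point. Section 4 proves both claims. We therefore do not prove the literal statement. Keeping its learning rate bound, scaling matrices and per-client delays, we prove the following.

- For any schedule, the steps are square summable unless $F(x(t))\to-\infty$.
- If blocks are updated at bounded intervals with scaled learning rates bounded away from zero, every limit point is stationary. If one limit point is an isolated stationary point, the whole sequence converges to it.

A separate proposition covers vanishing learning rates that are nonsummable and balanced across blocks.

## 2 Related Work

The strategy of bounding the squared steps by the decrease of the objective is that of Bertsekas and Tsitsiklis [3, Section 7.5], and we retain it. The theorem appears in [5] without proof, and a variant appears in [6]. As we recall it, the proof accompanying [6] combines a block descent lemma, a lemma on the scaled proximal operator and a staleness bound, and ends once the steps are shown to vanish.

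The shortest related proofs we know are those of Sun, Hannah and Yin [9], for smooth objectives, and Sun et al. [10], for a single block. They use the descent lemma, a staleness bound, Young's inequality with a tuned parameter, and a Lyapunov function with weighted past steps. Zhou et al. [13] sum the descent inequalities directly. They then bound the residual for updated and idle blocks in turn, and we use their device of keeping the subgradient from the last update of each block. Tseng and Yun [11] study scaled proximal steps with stale gradient sums. Peng et al. [8] obtain stationarity in three lemmas for learning rates of order $\tau^{-2}$, and Wu et al. [12] use a general theorem on delayed recursions. Several of these papers cover features that we do not, such as noise, inconsistent reads or nonconvex penalties.

Bounding staleness by path length is standard in this literature, and the mean value theorem is a classical tool for descent methods [2]. Our contribution is to let the path end at an arbitrary later point of the trajectory. The staleness bound then also replaces the descent lemma and the separate residual estimates.

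## 3 Delayed Block Proximal Optimization

### 3.1 Blocks and Proximal Steps

The coordinates of $\mathbb R^p$ are split into $B$ blocks. We write $x_b$ and $\nabla_b$ for the parts of a vector and a gradient in block $b$. Let $f=\sum_{i=1}^m f_i$ with each $f_i$ continuously differentiable. Let $h(x)=\sum_b h_b(x_b)$ with each $h_b$ proper, convex and lower semicontinuous.

As the block update of [5] presupposes, $\mathcal X$ is a product of closed convex sets, one per block. We add its indicator function to $h$ and start from a point with $F(x(0))<\infty$. A point $x$ is *stationary* if $-\nabla f(x)\in\partial h(x)$.

For $\gamma>0$ and a symmetric positive definite matrix $U$ acting on block $b$, put

$$\operatorname{Prox}^U_\gamma(u)=\operatorname*{argmin}_y\; h_b(y)+\frac1{2\gamma}\langle y-u,U(y-u)\rangle . \tag{2}$$

### 3.2 Updates with Delayed Parameters

Iteration $t$ selects a block $b=b_t$, a scaling matrix $U(t)$ on that block, and a learning rate $\gamma_t>0$. Client $i$ holds a copy of the parameters which is $\tau(t,i)\in\{0,\dots,t\}$ iterations old. D2P computes

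$$s(t)=\sum_{i=1}^m\nabla_b f_i\big(x(t-\tau(t,i))\big), \tag{3}$$

$$\delta(t)=\operatorname{Prox}^{U(t)}_{\gamma_t}\big[x_b(t)-\gamma_tU(t)^{-1}s(t)\big]-x_b(t), \tag{4}$$

and obtains $x(t+1)$ by adding $\delta(t)$ to block $b$. Write $A_t=U(t)/\gamma_t$ and $d_t=\|\delta(t)\|$, with $d_t=0$ for $t<0$. All we use about (4) is the optimality condition of (2):

$$v(t):=-s(t)-A_t\delta(t)\in\partial h_b\big(x_b(t+1)\big). \tag{5}$$

The iterates, and the segments between them, lie in the convex set $\operatorname{dom}h\subseteq\mathcal X$.

### 3.3 Convergence Analysis

The first assumption is that of [5]. The second is not stated there, but Example 6 shows that some condition of its kind is unavoidable. The condition $0\in\partial h(x)$ listed in [5] is not needed.

**Assumption 1 (Block Lipschitz Continuity)** *If $x,y\in\mathcal X$ differ in only one block, then $\|\nabla_b f_i(x)-\nabla_b f_i(y)\|\le L_i\|x-y\|$ for every client $i$ and every block $b$. We set $L=\sum_iL_i$.*

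**Assumption 2 (Regular Schedule)** *There are constants $T$ and $K$ such that every block is updated in any $T$ consecutive iterations, and $\|U(t)\|/\gamma_t\le K$ for all $t$.*

**Theorem 3** *Let Assumption 1 hold and let $\epsilon>0$. Suppose that for all $t$ and $i$,*

$$\tau(t,i)\le\tau,\qquad M_tI\preceq U(t),\qquad 0<\gamma_t\le\frac{M_t}{(1+\tau)L+\epsilon}. \tag{6}$$

*(a) For every $n$,*
$$\epsilon\sum_{t<n}\|\delta(t)\|^2\le F(x(0))-F(x(n)).$$
*In particular, $\delta(t)\to0$ if $F$ is bounded below or the iterates have a limit point.*

*(b) In either of these two cases, if Assumption 2 holds, then $\operatorname{dist}\big(0,\nabla f(x(n))+\partial h(x(n))\big)\to0$ and every limit point is stationary.*

**Proof.** Let $t<n$, let $b=b_t$, and let $z$ lie on the segment $[x(n-1),x(n)]$. The path $x(t-\tau(t,i)),\dots,x(n-1),z$ changes one block at a time. Applying Assumption 1 to each leg and summing over $i$ gives

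$$\|\nabla_bf(z)-s(t)\|\le L\,(d_{t-\tau}+\dots+d_{n-1}). \tag{7}$$

(a) By the mean value theorem, step $t$ changes $f$ by $\langle\nabla_bf(z),\delta(t)\rangle$ for some $z\in[x(t),x(t+1)]$. By (5), the change in $h$ is at most $\langle v(t),\delta(t)\rangle$. Hence (7), with $n=t+1$, yields

$$F(x(t+1))-F(x(t))\le\langle\nabla_bf(z)+v(t),\delta(t)\rangle\le L\sum_{k=0}^{\tau}d_{t-k}d_t-\langle A_t\delta(t),\delta(t)\rangle .$$

Now sum over $t<n$, for any $n$. For each $k$, Cauchy–Schwarz gives $\sum_{t<n}d_{t-k}d_t\le\sum_{t<n}d_t^2$. Since $A_t\succeq((1+\tau)L+\epsilon)I$ by (6),

$$F(x(0))-F(x(n))\ge\sum_{t<n}\Big(\langle A_t\delta(t),\delta(t)\rangle-(1+\tau)L\,d_t^2\Big)\ge\epsilon\sum_{t<n}d_t^2 . \tag{8}$$

Thus $\sum_t d_t^2<\infty$ unless $F(x(n))\to-\infty$. A lower bound on $F$ excludes this, and so does a limit point, by lower semicontinuity.

(b) Given $n\ge T$ and a block $b$, let $t\in[n-T,n)$ be its last update before $n$. Then $x_b(n)=x_b(t+1)$, so $w_b(n):=v(t)$ lies in $\partial h_b(x_b(n))$. By (5) and (7), with $z=x(n)$,

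$$\|\nabla_bf(x(n))+w_b(n)\|\le(L+K)(d_{n-T-\tau}+\dots+d_{n-1})\to0 .$$

So $w(n)\in\partial h(x(n))$ and $\nabla f(x(n))+w(n)\to0$. If $x(n)\to x^*$ along a subsequence, then $w(n)\to-\nabla f(x^*)$ along it. By lower semicontinuity, the inequality $h(y)\ge h(x(n))+\langle w(n),y-x(n)\rangle$ passes to the limit for every $y$. This gives $-\nabla f(x^*)\in\partial h(x^*)$. ∎

The shortcut does not cost the sharper constant of [9, 10]. If we integrate over $z=x(t)+\theta\delta(t)$, $0\le\theta\le1$, instead of choosing a mean value point, the last leg in (7) has average length $d_t/2$. The same proof then allows $\frac12+\tau$ in place of $1+\tau$ in (6).

A classical argument of Ostrowski [7] gives convergence of the whole sequence when stationary points are isolated.

**Corollary 4** *Let Assumptions 1 and 2 and condition (6) hold. If a limit point $x^*$ is an isolated stationary point, then $x(t)\to x^*$. In particular, D2P converges to a stationary point if $F$ has bounded sublevel sets and its stationary points are isolated.*

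**Proof.** Suppose that $x(t)\not\to x^*$. For every small $r>0$, the iterates enter and leave the ball of radius $r$ about $x^*$ infinitely often. Since $d_t\to0$, they have a limit point in the shell $r\le\|x-x^*\|\le2r$. That point is stationary, which contradicts isolation. For the last claim, (8) keeps the iterates in a sublevel set, so a limit point exists. ∎

### 3.4 Vanishing Learning Rates

Condition (6) also permits learning rates that tend to zero. Inequality (8) covers these too, once time is measured by accumulated learning rate, as in stochastic approximation [4]. Suppose that

$$\sum_{t:\,b_t=b}\frac{\gamma_t}{\|U(t)\|}=\infty\quad\text{for every block } b. \tag{9}$$

Let $W_n$ be the shortest interval of iterations, starting at $n$, over which each of these $B$ sums is at least $1$.

**Proposition 5** *Let Assumption 1 and conditions (6) and (9) hold. A limit point $x^*$ is stationary if either (i) $x(t)\to x^*$, or (ii) $\sup_n\sum_{t\in W_n}\gamma_t/M_t<\infty$.*

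**Proof.** Put $e_t=\langle A_t\delta(t),\delta(t)\rangle$. Since a limit point exists, (8) gives $\sum_t d_t^2<\infty$ and then $\sum_t e_t<\infty$. Hence $E_n:=\sum_{t\ge n}e_t\to0$.

Fix a block $b$. From $A_t^2\preceq\|A_t\|A_t$ we get $\frac{\gamma_t}{\|U(t)\|}\|A_t\delta(t)\|^2\le e_t$. Summing over the updates of $b$ in $W_n$ shows that one of them, $t_n$, satisfies $\|A_{t_n}\delta(t_n)\|^2\le E_n$.

Let $x(n)\to x^*$ along a subsequence. Then $x(t_n)\to x^*$ along it. In case (i) this is immediate. In case (ii), the bound $d_t^2\le e_t\gamma_t/M_t$ and Cauchy–Schwarz give

$$\|x(t_n)-x(n)\|\le\sum_{t\in W_n}d_t\le\Big(E_n\sum_{t\in W_n}\frac{\gamma_t}{M_t}\Big)^{1/2}\to0 .$$

As $d_t\to0$, the point $x(t_n+1)$ and the delayed copies used in $s(t_n)$ also tend to $x^*$. Thus $v(t_n)\to-\nabla_bf(x^*)$. Passing to the limit in (5), as in Theorem 3(b), gives $-\nabla_bf(x^*)\in\partial h_b(x_b^*)$. ∎

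For instance, take cyclic block order, $U(t)=I$, $M_t=1$ and nonincreasing $\gamma_t$. The $B$ block sums over any interval then differ by at most $\gamma_0$. So (9) and (ii) both hold as soon as $\sum_t\gamma_t=\infty$.

## 4 Counterexamples

Both examples satisfy every hypothesis of [5, Theorem 2], with $\mathcal X=\mathbb R^p$, $h=0$, $m=1$ and $\tau=0$. In both, $F$ is bounded below and the iterates are bounded.

**Example 6 (A condition on the schedule is needed)** Let $f(x)=\frac12\|x\|^2$, $U(t)=I$ and $\gamma_t\le\frac12$. Then (6) holds with $L=M_t=\epsilon=1$, and

$$x_b(n)=x_b(0)\prod_{t<n:\,b_t=b}(1-\gamma_t).$$

If (9) fails for a block with $x_b(0)\ne0$, as it does for $\gamma_t=2^{-t-1}$, the iterates converge to a nonzero point. The only stationary point is $0$.

**Example 7 (The iterates need not converge)** We use the following published fact [1]: there are a $C^\infty$ function $f$ on $\mathbb R^2$ and a bounded solution $z:[0,\infty)\to\mathbb R^2$ of $\dot z=-\nabla f(z)$ whose limit set is the unit circle. After a cutoff outside a large ball, $f$ has compact support, so $\nabla f$ is $L$-Lipschitz for some $L>0$. Put $\gamma=1/(4L)$ and $x(t)=z(\gamma t)$. We show that this is a run of D2P with one block.

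Fix $t$, and write $\delta=x(t+1)-x(t)$ and $g=\nabla f(x(t))$. We have $g\neq0$, since $z$ is not constant. Let

$$\rho=\max_{0\le u\le\gamma}\|\nabla f(z(\gamma t+u))-g\| .$$

On this interval the speed of $z$ is at most $\|g\|+\rho$. Hence $\rho\le L\gamma(\|g\|+\rho)$, that is, $\rho\le\|g\|/3$. The vector $q=-\gamma g-\delta$ therefore satisfies $\|q\|\le\gamma\|g\|/3$, and so $\|\delta\|\ge2\gamma\|g\|/3\ge2\|q\|$.

A reflection scaled by $\|q\|/\|\delta\|$ gives a symmetric matrix $R$ with $R\delta=q$ and $\|R\|\le\frac12$. Set $U(t)=I+R$. Then

$$\delta=-\gamma U(t)^{-1}g,\qquad \tfrac12I\preceq U(t)\preceq\tfrac32I .$$

This is the update (4). Condition (6) holds with $M_t=\frac12$ and $\epsilon=L$, and Assumption 2 holds with $T=1$ and $K=6L$.

Finally, $\|z(\gamma t+u)-x(t)\|\le\frac43\gamma\|g\|\le2d_t$ for $0\le u\le\gamma$. If $x(t)$ converged, then $z$ would converge too, which it does not.

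## 5 Conclusion

The analysis of D2P reduces to the path estimate (7). Evaluated inside the current step, it bounds the squared steps by the decrease of the objective. Evaluated at a later iterate, it gives stationarity of limit points under a regular schedule. Neither use restricts the delays or the learning rate bound beyond [5]. The examples show that some condition on the schedule is necessary, and that convergence to a single point requires a further hypothesis, such as that of Corollary 4.
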